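# A Short Proof of the Asymptotic Characterization of Stationarity by the Gradient Mapping-type Measure for Sums of Nonconvex Nonsmooth Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kume and Yamada recently characterized the proximal and Fréchet stationary points of a sum of two nonconvex nonsmooth functions by the asymptotic vanishing of a gradient mapping-type measure, with or without smoothing. We give a short proof of these characterizations and of the asymptotic inequalities behind them, in full generality. We write the measure as the least norm of a solution of an inclusion that remains meaningful at stepsize zero, and then pass to the limit once in this inclusion. The proof needs no calculus of set limits, no convergence theorem for proximity operators, and no theorem on prox-regular functions. The proximal stationarity of cluster points of proximal gradient methods follows as a corollary.

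**Keywords:** stationarity measure, gradient mapping, level proximal subdifferential, smoothing function, proximal gradient method

**MSC Classification:** 49J52, 65K10, 90C26

## 1 Introduction

An iterative method for nonconvex optimization is usually analyzed by showing that some residual becomes small along its iterates. Such an analysis is useful only if small residuals force limit points to be stationary. For a continuously differentiable cost, the norm of the gradient has this property. For the sum of a smooth function and a nonsmooth function $\phi$ on a Euclidean space $\mathcal X$, the usual substitute is the gradient mapping [1], or forward-backward residual [9]. It is built from the proximity operator

$$
(\gamma>0,\ z\in\mathcal X)\quad \operatorname{prox}_{\gamma\phi}(z):=\operatorname*{argmin}_{y\in\mathcal X}\Big(\phi(y)+\frac1{2\gamma}\|y-z\|^2\Big).
$$

This paper concerns the minimization of $F+\phi$ when both terms may be nonsmooth and nonconvex.

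**Assumption 1.1** (Standing assumption). The functions $F,\phi:\mathcal X\to\mathbb R\cup\{+\infty\}$ are proper and lower semicontinuous, and:

- (a) $F$ is locally Lipschitz continuous on $U:=\operatorname{int}(\operatorname{dom}F)$, and $\operatorname{dom}\phi\subset U$;
- (b) $\phi$ is prox-bounded with threshold $\gamma_\phi\in(0,+\infty]$, so that $\phi+\frac1{2\gamma}\|\cdot\|^2$ is bounded below whenever $0<\gamma<\gamma_\phi$.

Kume and Yamada [3] study the *gradient mapping-type stationarity measure*

$$
(\gamma>0,\ x\in U)\quad \mathcal M_\gamma^{F,\phi}(x):=\inf\Big\{\frac{\|x-p\|}{\gamma}\ \Big|\ v\in\partial_{\rm L}F(x),\ p\in\operatorname{prox}_{\gamma\phi}(x-\gamma v)\Big\},\tag{1}
$$

where $\partial_{\rm L}$ is the limiting subdifferential. They also require $\operatorname{dom}F$ to be convex and $F+\phi$ to be bounded below, which we will not need. Their other hypotheses are listed next and are in force only where named. The terminology is recalled in Section 2.

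**Assumption 1.2** (Regularity). $F$ is lower regular at each point of $U$, and $\phi$ is prox-regular at each point of $\operatorname{dom}\phi$.

**Assumption 1.3** (Local Lipschitz smoothness). $F$ has a locally Lipschitz continuous gradient on $U$.

**Assumption 1.4** (Outer semicontinuity of $\partial_{\rm L}\phi$). If $p_n\to p\in\operatorname{dom}\phi$ and $\partial_{\rm L}\phi(p_n)\ni w_n\to w$, then $w\in\partial_{\rm L}\phi(p)$.

The key result of [3] is its Theorem 3.10. It bounds $\liminf_n\mathcal M_{\gamma_n}^{F,\phi}(x_n)$ from below along convergent sequences, allowing $\gamma_n\to0$ and allowing $F$ to be replaced by smooth approximations. Theorems 3.14–3.16 of [3] then characterize stationarity by the vanishing of this limit inferior.

The proof in [3] computes outer limits of the sets $\operatorname{prox}_{\gamma_n\phi}(x_n-\gamma_n\partial_{\rm L}F(x_n))$, separately for positive and zero limiting stepsizes. It uses rules for outer limits of sums and images. It also imports four properties of the proximity operator:

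- local boundedness and outer semicontinuity;
- graphical limits under varying stepsizes;
- convergence to the identity as the stepsize vanishes;
- local single-valuedness and Lipschitz continuity under prox-regularity [6, Thm. 4.4].

We know of no other proof of the full statements. Our proof uses none of these tools, and consists of three steps.

1. We rewrite (1) in terms of the residual $r=(x-p)/\gamma$. The resulting formula (5) extends to $\gamma=0$, and the four inequalities of [3, Thm. 3.10] become one.
2. We prove this inequality by extracting a convergent subsequence of residuals (Theorem 3.4). The proximal points $p_n=x_n-\gamma_nr_n$ then converge automatically, whatever the limiting stepsize.
3. We deduce all the characterizations together (Theorem 3.5). A sum of two subgradient inequalities takes the place of [6, Thm. 4.4].

The individual ingredients are known. The level proximal subdifferential comes from Rockafellar [7] and Wang and Wang [10]. It is used in [3, Lemma 3.2] at a point where the residual is zero, whereas we use it along the whole sequence. Taking limits in its defining inequality is the standard proof that a proximity operator has a closed graph; see [8, Thm. 1.25] and [5, Lemma 3]. Themelis, Stella and Patrinos [9, Thm. 5.6] and Pauwels [5, Thm. 4] applied this closedness to cluster points when $\nabla F$ is Lipschitz continuous and the stepsize is fixed. Our bound on smoothed gradients is a shortened form of the argument for [3, Lemma 3.7].

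Section 2 contains the definitions and the three textbook facts that we use without proof. Section 3 proves the main results, Section 4 applies them to algorithms, and Section 5 concludes.

**Notation.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathcal X$, $B(x,\delta)$ for an open ball, and $\operatorname{dom}\psi:=\{x\mid\psi(x)<+\infty\}$. Sums of sets are Minkowski sums, and $\inf\emptyset:=+\infty$. By $\mu_n\searrow0$ we mean that $(\mu_n)$ is nonincreasing with limit $0$.

## 2 Preliminaries on nonsmooth analysis

**Definition 2.1** (Subdifferentials and stationarity [8, Defs. 8.3, 8.45]). Let $\psi:\mathcal X\to\mathbb R\cup\{+\infty\}$ and $x\in\operatorname{dom}\psi$. The *proximal*, *Fréchet* and *limiting* subdifferentials are defined as follows:

- (a) $v\in\partial_{\rm P}\psi(x)$ if, for some $C\ge0$, we have $\psi(y)\ge\psi(x)+\langle v,y-x\rangle-C\|y-x\|^2$ for all $y$ near $x$;
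- (b) $v\in\partial_{\rm F}\psi(x)$ if $\psi(y)\ge\psi(x)+\langle v,y-x\rangle+o(\|y-x\|)$ as $y\to x$;
- (c) $v\in\partial_{\rm L}\psi(x)$ if there are $x_n\to x$ and $v_n\in\partial_{\rm F}\psi(x_n)$ with $\psi(x_n)\to\psi(x)$ and $v_n\to v$.

All three sets are empty outside $\operatorname{dom}\psi$. A point $x$ is *P-stationary* for $\psi$ if $0\in\partial_{\rm P}\psi(x)$, and *F-stationary* if $0\in\partial_{\rm F}\psi(x)$.

The definitions give $\partial_{\rm P}\psi\subset\partial_{\rm F}\psi\subset\partial_{\rm L}\psi$.

**Definition 2.2** (Regularity). Let $\bar x\in\operatorname{dom}\psi$.

- (a) $\psi$ is *lower regular* at $\bar x$ if $\partial_{\rm F}\psi(\bar x)=\partial_{\rm L}\psi(\bar x)$.
- (b) $\psi$ is *prox-regular* at $\bar x$ [6] if each $\bar v\in\partial_{\rm L}\psi(\bar x)$ admits $\delta>0$ and $\eta\ge0$ such that
$$\psi(y)\ge\psi(x)+\langle v,y-x\rangle-\tfrac\eta2\|y-x\|^2$$
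whenever $x,y\in B(\bar x,\delta)$, $v\in\partial_{\rm L}\psi(x)\cap B(\bar v,\delta)$ and $\psi(x)<\psi(\bar x)+\delta$.

**Fact 2.3** (Limiting subgradients).

- (a) If $x_n\to\bar x$ in $U$ and $v_n\in\partial_{\rm L}F(x_n)$, then $(v_n)$ is bounded and its cluster points lie in $\partial_{\rm L}F(\bar x)$ [8, Prop. 8.7, Thm. 9.13].
- (b) If $\psi$ is continuously differentiable near $x$, then $\partial_{\rm L}\psi(x)=\{\nabla\psi(x)\}$ [8, Exe. 8.8(b)].
- (c) For $x\in\operatorname{dom}\phi$, we have $\partial_{\rm L}(F+\phi)(x)\subset\partial_{\rm L}F(x)+\partial_{\rm L}\phi(x)$ [8, Exe. 10.10].

As in [3, Sect. 2], both notions of stationarity reduce to the condition

$$
0\in\partial_{\rm L}F(x^\star)+\partial_{\rm P}\phi(x^\star).\tag{2}
$$

**Lemma 2.4** (A common form of stationarity). *Let $x^\star\in\operatorname{dom}\phi$.*

- *(a) Under Assumption 1.3, $x^\star$ is P-stationary for $F+\phi$ if and only if (2) holds.*
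- *(b) Under Assumption 1.2, $\partial_{\rm L}\phi(x^\star)=\partial_{\rm P}\phi(x^\star)$, and $x^\star$ is F-stationary for $F+\phi$ if and only if (2) holds.*

*Proof.* (a) We have $F(y)=F(x^\star)+\langle\nabla F(x^\star),y-x^\star\rangle+O(\|y-x^\star\|^2)$. Hence P-stationarity means $-\nabla F(x^\star)\in\partial_{\rm P}\phi(x^\star)$, which is (2) by Fact 2.3(b).

(b) Taking $(x,v)=(\bar x,\bar v)$ in Definition 2.2(b) gives the equality. With all subdifferentials evaluated at $x^\star$, Fact 2.3(c) and lower regularity then give

$$
\partial_{\rm F}(F+\phi)\subset\partial_{\rm L}F+\partial_{\rm P}\phi\subset\partial_{\rm F}F+\partial_{\rm F}\phi\subset\partial_{\rm F}(F+\phi).
$$

The last inclusion follows by adding the defining inequalities. ∎

## 3 Gradient mapping-type stationarity measure

### 3.1 The measure in terms of the residual

For $\gamma>0$, the *level proximal subdifferential* $\partial^\gamma\phi(p)$ [7, 10] is the set of all $w\in\mathcal X$ such that

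$$
(\forall y\in\mathcal X)\quad \phi(y)\ge\phi(p)+\langle w,y-p\rangle-\frac1{2\gamma}\|y-p\|^2.\tag{3}
$$

Since $\phi$ is proper, (3) forces $p\in\operatorname{dom}\phi$. Thus $\partial^\gamma\phi(p)\subset\partial_{\rm P}\phi(p)$. Expanding $\|y-p-\gamma w\|^2$ shows that

$$
w\in\partial^\gamma\phi(p)\iff p\in\operatorname{prox}_{\gamma\phi}(p+\gamma w).\tag{4}
$$

Substitute $p=x-\gamma r$ in (1). Then $x-\gamma v=p+\gamma(r-v)$, so (4) yields

$$
\mathcal M_\gamma^{F,\phi}(x)=\inf\big\{\|r\|\ \big|\ r\in\partial_{\rm L}F(x)+\partial^\gamma\phi(x-\gamma r)\big\}.\tag{5}
$$

We set $\partial^0\phi:=\partial_{\rm L}\phi$ and let (5) define the measure at $\gamma=0$, that is,

$$
\mathcal M_0^{F,\phi}(x):=\operatorname{dist}\big(0,\ \partial_{\rm L}F(x)+\partial_{\rm L}\phi(x)\big).\tag{6}
$$

The next lemma is needed only to pass from stationarity to a vanishing measure. Part (a) is known [10, Prop. 3.6]. Part (b) is the classical monotonicity argument for proximity operators, applied with two different levels.

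**Lemma 3.1** (Consequences of one proximal subgradient).

- *(a) If $w\in\partial_{\rm P}\phi(p)$, then $w\in\partial^\gamma\phi(p)$ for all sufficiently small $\gamma>0$.*
- *(b) Let $\gamma>0$, $w\in\partial^{2\gamma}\phi(p)$ and $z\in\mathcal X$. Then $\operatorname{prox}_{\gamma\phi}(z)$ is nonempty, and each of its points $q$ satisfies $\|q-p\|\le4\|z-p-\gamma w\|$.*

*Proof.* (a) It suffices to bound the quotient $\big(\phi(y)-\phi(p)-\langle w,y-p\rangle\big)/\|y-p\|^2$ from below over $y\ne p$. By Definition 2.1(a), it is bounded below for $0<\|y-p\|<\delta$, with some $\delta>0$. It is also bounded below for $\|y-p\|\ge\delta$, because prox-boundedness makes the numerator at least $-C(1+\|y-p\|^2)$ for some $C\ge0$.

(b) By (3) at level $2\gamma$, the proper lower semicontinuous function $\phi+\frac1{2\gamma}\|\cdot-z\|^2$ is coercive, so it has a minimizer. For any minimizer $q$, (4) gives $(z-q)/\gamma\in\partial^\gamma\phi(q)$. Hence

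$$
\begin{aligned}
\phi(q)&\ge\phi(p)+\langle w,q-p\rangle-\tfrac1{4\gamma}\|q-p\|^2,\\
\phi(p)&\ge\phi(q)+\tfrac1\gamma\langle z-q,p-q\rangle-\tfrac1{2\gamma}\|q-p\|^2.
\end{aligned}
$$

Adding these gives $\frac14\|q-p\|^2\le\langle z-p-\gamma w,\,q-p\rangle$. The Cauchy–Schwarz inequality completes the proof. ∎

### 3.2 Asymptotic analysis of the measure

#### 3.2.1 Smoothing functions and their gradients

**Definition 3.2** (Smoothing function). Let $\tilde\mu\in(0,+\infty]$. A family $\{F^{\langle\mu\rangle}\}_{\mu\in(0,\tilde\mu)}$ of differentiable functions on $U$ is a *smoothing function* of $F$ if the following hold with constants $\kappa,\varpi_1,\varpi_2\ge0$ independent of $\mu$:

- (a) $0\le F-F^{\langle\mu\rangle}\le\kappa\mu$ on $U$;
- (b) $\nabla F^{\langle\mu\rangle}$ is $(\varpi_1+\varpi_2/\mu)$-Lipschitz continuous on $U$;
- (c) for each $\bar x\in U$, the set $\partial_{\rm L}F(\bar x)$ consists exactly of the limits of the convergent sequences $\nabla F^{\langle\mu_n\rangle}(x_n)$ with $U\ni x_n\to\bar x$ and $\mu_n\searrow0$.

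This covers every smoothing function in the sense of [3, Def. 3.5]. That definition contains (b) and (c). It also requires $F^{\langle\mu\rangle}\to F$ pointwise and $0\le F^{\langle\mu'\rangle}-F^{\langle\mu\rangle}\le\kappa(\mu-\mu')$ for $\mu'\le\mu$, which gives (a) as $\mu'\to0$.

Formulas (1) and (5) apply equally to $F^{\langle\mu\rangle}$, with $\partial_{\rm L}F^{\langle\mu\rangle}(x)=\{\nabla F^{\langle\mu\rangle}(x)\}$ by Fact 2.3(b).

**Lemma 3.3** (Smoothed gradients; cf. [3, Lemma 3.7]). *Let $x_n\to\bar x$ in $U$ and $\mu_n\searrow0$. Then $v_n:=\nabla F^{\langle\mu_n\rangle}(x_n)$ is a bounded sequence whose cluster points lie in $\partial_{\rm L}F(\bar x)$.*

*Proof.* Let $F$ be $L$-Lipschitz continuous on $B(\bar x,\delta)\subset U$, and choose unit vectors $e_n$ with $\langle v_n,e_n\rangle=\|v_n\|$. For large $n$, the segment from $x_n$ to $x_n+\mu_ne_n$ lies in this ball. By the mean value theorem and Definition 3.2(a), some point $\xi_n$ of the segment satisfies

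$$
\langle\nabla F^{\langle\mu_n\rangle}(\xi_n),e_n\rangle=\frac{F^{\langle\mu_n\rangle}(x_n+\mu_ne_n)-F^{\langle\mu_n\rangle}(x_n)}{\mu_n}\le L+\kappa.
$$

Since $\|\xi_n-x_n\|\le\mu_n$, Definition 3.2(b) gives $\|v_n\|\le L+\kappa+\varpi_1\mu_n+\varpi_2$. The claim about cluster points follows from Definition 3.2(c). ∎

#### 3.2.2 The asymptotic inequality

The following theorem contains [3, Thm. 3.10]. Part (a) there is the case $\bar\gamma>0$, and, in view of (6), part (b) is the case $\bar\gamma=0$.

**Theorem 3.4** (Asymptotic property of the measure). *Let $x_n\to\bar x$ in $U$ and $0<\gamma_n\to\bar\gamma\in[0,+\infty)$. Let either $F_n:=F$ for all $n$, or $F_n:=F^{\langle\mu_n\rangle}$ for a smoothing function of $F$ and $\mu_n\searrow0$. If $\bar\gamma=0$, suppose also that $\bar x\in\operatorname{dom}\phi$ and that Assumption 1.4 holds. Then*

$$
\mathcal M_{\bar\gamma}^{F,\phi}(\bar x)\le\ell:=\liminf_{n\to\infty}\mathcal M_{\gamma_n}^{F_n,\phi}(x_n).\tag{7}
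$$

*Moreover, if $\ell<+\infty$, then some $r$ with $\|r\|=\ell$ satisfies*

$$
r\in\partial_{\rm L}F(\bar x)+\partial^{\bar\gamma}\phi(\bar x-\bar\gamma r).\tag{8}
$$

*Proof.* We may assume $\ell<+\infty$, and by (5) it suffices to prove the last assertion. Along a subsequence, (5) provides $v_n\in\partial_{\rm L}F_n(x_n)$ and $r_n$ such that

$$
\|r_n\|\to\ell,\qquad r_n-v_n\in\partial^{\gamma_n}\phi(p_n),\qquad\text{where } p_n:=x_n-\gamma_nr_n.
$$

By Fact 2.3(a) or Lemma 3.3, along a further subsequence we have $r_n\to r$ and $v_n\to v\in\partial_{\rm L}F(\bar x)$. Then $\|r\|=\ell$ and $p_n\to p:=\bar x-\bar\gamma r$. It remains to show that $r-v\in\partial^{\bar\gamma}\phi(p)$.

If $\bar\gamma>0$, fix $y\in\mathcal X$ and let $n\to\infty$ in

$$
\phi(y)\ge\phi(p_n)+\langle r_n-v_n,y-p_n\rangle-\frac1{2\gamma_n}\|y-p_n\|^2.
$$

Since $\liminf_n\phi(p_n)\ge\phi(p)$, we obtain (3) with $w=r-v$ and $\gamma=\bar\gamma$.

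If $\bar\gamma=0$, then $p=\bar x\in\operatorname{dom}\phi$. Since $r_n-v_n\in\partial_{\rm L}\phi(p_n)$, Assumption 1.4 gives $r-v\in\partial_{\rm L}\phi(p)=\partial^0\phi(p)$. ∎

### 3.3 Characterizations of stationarity

In the next theorem, conditions (i) and (ii) are those of [3, Prop. 3.3]. Conditions (iii), (iv) and (v) are those of [3, Thms. 3.14, 3.15 and 3.16], respectively.

**Theorem 3.5** (P- and F-stationarity via the measure). *Fix $x^\star\in\operatorname{dom}\phi$ and $\tilde\gamma\in(0,\gamma_\phi)$. Consider the following conditions, the last of which refers to any given smoothing function of $F$:*

- *(i) $\mathcal M_\gamma^{F,\phi}(x^\star)=0$ for some $\gamma\in(0,\gamma_\phi)$.*
- *(ii) $\mathcal M_\gamma^{F,\phi}(x^\star)=0$ for all sufficiently small $\gamma>0$.*
- *(iii) $\liminf_n\mathcal M_{\gamma_n}^{F,\phi}(x_n)=0$ for some $U\ni x_n\to x^\star$ and $(\gamma_n)\subset(0,\tilde\gamma]$ with $\inf_n\gamma_n>0$.*
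- *(iv) $\liminf_n\mathcal M_{\gamma_n}^{F,\phi}(x_n)=0$ for some $U\ni x_n\to x^\star$ and $(\gamma_n)\subset(0,\tilde\gamma]$.*
- *(v) $\liminf_n\mathcal M_{\gamma_n}^{F^{\langle\mu_n\rangle},\phi}(x_n)=0$ for some $U\ni x_n\to x^\star$, $(\gamma_n)\subset(0,\tilde\gamma]$ and $(0,\tilde\mu)\ni\mu_n\searrow0$.*

*Then the following hold for $F+\phi$.*

- *(a) Under Assumption 1.3, each of (i)–(iii) is equivalent to the P-stationarity of $x^\star$.*
- *(b) Under Assumption 1.2, each of (i)–(iii) is equivalent to the F-stationarity of $x^\star$. If Assumption 1.4 also holds, then so are (iv) and (v).*

*Proof.* By Lemma 2.4, the stationarity in question is equivalent to (2) in both cases.

*Each condition implies (2).* Each condition supplies points $x_n\to x^\star$ and bounded stepsizes along which the relevant measure has limit inferior $0$; for (i) and (ii), take constant sequences. Pass to a subsequence along which the measure tends to $0$ and $\gamma_n\to\bar\gamma$. The value $\bar\gamma=0$ can occur only for (iv) and (v), where Assumptions 1.2 and 1.4 are in force. Theorem 3.4 therefore applies with $\ell=0$, and (8) reads

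$$
0\in\partial_{\rm L}F(x^\star)+\partial^{\bar\gamma}\phi(x^\star).
$$

We have $\partial^{\bar\gamma}\phi(x^\star)\subset\partial_{\rm P}\phi(x^\star)$, by (3) if $\bar\gamma>0$ and by Lemma 2.4(b) if $\bar\gamma=0$. This proves (2).

*Condition (2) implies all the others.* Choose $v\in\partial_{\rm L}F(x^\star)$ with $-v\in\partial_{\rm P}\phi(x^\star)$. By Lemma 3.1(a), $-v\in\partial^\gamma\phi(x^\star)$ for all small $\gamma>0$, so $r=0$ is admissible in (5). This gives (i) and (ii), and constant sequences give (iii) and (iv).

For (v), fix $\gamma\in(0,\tilde\gamma]$ with $-v\in\partial^{2\gamma}\phi(x^\star)$. Definition 3.2(c) provides $U\ni x_n\to x^\star$ and $\mu_n\searrow0$ such that

$$
z_n:=x_n-\gamma\nabla F^{\langle\mu_n\rangle}(x_n)\to x^\star-\gamma v.
$$

By Lemma 3.1(b) with $(p,w)=(x^\star,-v)$, there are $q_n\in\operatorname{prox}_{\gamma\phi}(z_n)$, and they converge to $x^\star$. Hence $\mathcal M_\gamma^{F^{\langle\mu_n\rangle},\phi}(x_n)\le\|x_n-q_n\|/\gamma\to0$. ∎

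**Remark 3.6** (Prox-regularity can be weakened). Assumption 1.2 entered the proof only through the equalities $\partial_{\rm L}F(x^\star)=\partial_{\rm F}F(x^\star)$ and $\partial_{\rm L}\phi(x^\star)=\partial_{\rm P}\phi(x^\star)$. They can therefore replace it in Theorem 3.5(b).

This is a strictly weaker hypothesis. Take the familiar function $\phi(t)=t^3\sin(1/t)$, with $\phi(0)=0$. It is continuously differentiable and satisfies $|\phi(t)|\le t^2$. Thus it is prox-bounded, satisfies Assumption 1.4, and has $\partial_{\rm L}\phi(0)=\partial_{\rm P}\phi(0)=\{0\}$. Prox-regularity at $0$ would bound $\phi''$ from below on a punctured neighborhood of $0$, but $\phi''(t)=-t^{-1}\sin(1/t)+O(1)$ as $t\to0$.

## 4 Stationarity of cluster points of proximal gradient-type algorithms

Olikier and Waldspurger [4] proved that projected gradient descent accumulates at P-stationary points when the gradient is locally Lipschitz continuous. They asked whether this extends to the proximal gradient method

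$$
(n\in\mathbb N)\quad x_{n+1}\in\operatorname{prox}_{\gamma_n\phi}(x_n-\gamma_n\nabla F(x_n)).\tag{9}
$$

We recover the answer given in [3, Cor. 4.2]. Its hypotheses are the usual intermediate conclusions of linesearch analyses such as [2].

**Corollary 4.1** (P-stationarity of cluster points). *Under Assumption 1.3, let $(x_n)\subset\operatorname{dom}\phi$ satisfy (9). Suppose that, along an infinite set of indices, $x_n\to\bar x\in\operatorname{dom}\phi$, $\|x_{n+1}-x_n\|\to0$, and $\gamma_n\in[\gamma_{\rm low},\gamma_{\rm up}]\subset(0,\gamma_\phi)$. Then $\bar x$ is P-stationary for $F+\phi$.*

*Proof.* Along these indices, $\mathcal M_{\gamma_n}^{F,\phi}(x_n)\le\|x_{n+1}-x_n\|/\gamma_{\rm low}\to0$. This is condition (iii) of Theorem 3.5 with $\tilde\gamma=\gamma_{\rm up}$. ∎

The second application in [3] is a proximal variable smoothing algorithm. The descent estimates in [3, Sect. 5], which we neither change nor repeat, show that the smoothed measure vanishes along a subsequence and that cluster points lie in $\operatorname{dom}\phi$. Every cluster point of such a subsequence thus satisfies condition (v). Its F-stationarity under Assumptions 1.2 and 1.4, asserted in [3, Thm. 5.3(c)], then follows from Theorem 3.5(b).

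## 5 Concluding remarks

We have reproved the asymptotic inequalities and stationarity characterizations of [3] from the single formula (5). Whenever the inequality (7) is nontrivial, the residuals have a convergent subsequence, and its limit determines the limit of the proximal points. This is why no convergence theory for proximity operators is needed. In the opposite direction, one proximal subgradient gives all the continuity required for smoothing, so prox-regularity can be replaced by an equality of two subdifferentials at the point under study.
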